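# Architecture and Spontaneous Specialisation in Hierarchical Self-Programming Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the stationary free energy of the self-programming network of Uezu and Coolen depends on which couplings are assigned to which time-scale. Their random allocation is compared with all allocations of the same proportions, and in particular with balanced ones, in which all neurons have the same share of couplings at each level. If the temperatures decrease from the neurons to the slowest level, we solve the model for every allocation and find that the random one has the highest limiting free energy. If they increase, a recent formula implies that it has the lowest. In both cases all balanced allocations are equivalent. This equivalence can fail when the temperatures are not monotone. Take identical modules whose slow internal couplings are at less than half the neuronal temperature, and join them along a regular graph by weak fast couplings that are hotter than the neurons. Near the freezing point of a module, and to first order in the variance of the fast couplings, the free energy is the ground-state energy of an antiferromagnet on that graph. At a point where the random network still has the paramagnetic free energy, this energy is given by the maximum cut. When the slow temperature is one third of the neuronal one, we also prove that the frozen modules form a ground state, and that $K$ mutually connected modules undergo at least $K$ first-order transitions.

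## 1. Introduction

This paper concerns networks of Ising neurons whose couplings follow a slow, noisy Hebbian dynamics. With one coupling time-scale, the stationary state is described by a replica theory whose dimension is a ratio of temperatures [2, 3]. Uezu and Coolen [1] divided the couplings into $L$ levels, with widely separated time-scales and individual temperatures. They interpreted the levels as the routines and sub-routines of a programme, and obtained a hierarchy of frozen phases $SG_1,\dots,SG_L$ within a replica-symmetric ansatz.

To make the calculation possible, they assigned couplings to levels at random. A sub-routine, however, suggests a group of processors with a wiring of its own. We therefore ask whether the allocation matters. The question is sharpest for *balanced* allocations, which give every neuron the same share of each level. An order parameter that is constant over the sites cannot tell these from the random one.

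Rigorous results are available in two situations. For $L=1$, Talagrand [4] proved the replica-symmetric formula for real replica dimension larger than one. When the temperatures increase towards the slow levels, one obtains the multiscale model solved by Contucci and Mingione [5] and studied further in [6]. Its multi-species version was recently solved by Camilli, Contucci and Mingione [7]. For quenched couplings, Bates and Sohn [8] bounded the free energy of balanced multi-species models by that of a single species, and Chen, Issa and Mourrat [9] proved equality for centred Ising spins. These results suggest that balanced architecture has no thermodynamic effect.

We find that this depends on the order of the temperatures.

* For decreasing temperatures, we obtain the free energy of every allocation, for any $L$ and all real replica dimensions $m_\ell\ge1$ (Theorem 1). The main ingredient is an exact convexity property at finite $N$.
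* For monotone temperatures, the random allocation is extremal and all balanced allocations share its limiting free energy (Theorem 2). The increasing case is deduced from [7].
* With a weak hot level that is faster than a sufficiently cold one, balanced modular networks near their freezing point can have strictly lower free energy. To first order, the free energy is given by a combinatorial optimum on the graph of modules (Theorem 3). For slow couplings at one third of the neuronal temperature, we show that identical modules specialise: some freeze and the others stay paramagnetic (Theorem 4).

## 2. Model Definitions

The spins $\sigma\in\{-1,1\}^N$ have temperature $T=T_0=1/\beta$. An *allocation* is a partition $I_1,\dots,I_L$ of the pairs $i<j$, with level 1 the fastest. The couplings $J^\ell$ in $I_\ell$ have temperature $T_\ell$ and decay rate $\mu_\ell$. Put
$$m_\ell=T_{\ell-1}/T_\ell,\qquad M_\ell=T/T_\ell,\qquad w_\ell=M_\ell-M_{\ell-1},\qquad c_\ell=T_\ell/(T^2\mu_\ell).$$
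We take the adiabatic stationary state of [1] as the definition of the model. Its free energy is $\mathcal F=-T_L\log Z_L$, where
$$Z_0=\sum_\sigma\exp\Big(\beta\sum_\ell\sum_{I_\ell}\big[J_{ij}\sigma_i\sigma_j-\tfrac12N\mu_\ell J_{ij}^2\big]\Big),\qquad Z_\ell=\int dJ^\ell\,Z_{\ell-1}^{m_\ell}.$$
The decay terms turn the integrals into Gaussian averages, in which $\beta J_{ij}$ has variance $c_\ell/N$ on $I_\ell$.

It is convenient to allow arbitrary variances, and random fields as well. Let $e$ run over pairs and sites, with $\sigma_e=\sigma_i\sigma_j$ or $\sigma_e=\sigma_i$. Given variances $v_\ell(e)\ge0$, define
$$U_0(y)=\log\Big(2^{-N}\sum_\sigma e^{\sum_ey_e\sigma_e}\Big)+\frac12\sum_ev_0(e),\qquad U_\ell(y)=\log\mathbb E\,e^{m_\ell U_{\ell-1}(y+\sqrt{v_\ell}\,z)},\tag{1}$$
where $z$ is a standard Gaussian vector. Set
$$F=\frac{U_L(0)}{M_L}-\frac12\sum_e\sum_{\ell=0}^Lv_\ell(e).$$
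The auxiliary variable $v_0$ cancels in $F$. We regard $F$ as a function of the cumulative variances $h_\ell(e)=\sum_{k\ge\ell}v_k(e)$, so that each $h(e)$ lies in the cone $\mathcal C=\{h_1\ge\dots\ge h_L\ge0\}$.

An allocation corresponds to zero fields and $h_\ell(ij)=\Pi_\ell(i,j)/N$. Here $\Pi_\ell$ is the symmetric matrix with zero diagonal given by
$$\Pi_\ell(i,j)=\sum_{k\ge\ell}c_k\mathbf 1\{(i,j)\in I_k\}.$$
Its *pressure* is $p_N=F/N$. Then $\mathcal F=-TNp_N+\text{const}$, where the constant depends on the allocation only through the sizes $|I_\ell|$. Thus higher pressure means lower free energy. The paramagnetic value of the pressure is zero.

The stationary state is a Markov chain. Start from $y^L=0$. Draw $y^{\ell-1}=y^\ell+\sqrt{v_\ell}\,z$, with the Gaussian law reweighted by $e^{m_\ell U_{\ell-1}(y^{\ell-1})-U_\ell(y^\ell)}$. Finally, draw $\sigma$ from the Boltzmann measure $\langle\cdot\rangle$ with couplings $y^0$. We write $\mathbf P,\mathbf E$ for this law and keep $\mathbb E$ for unweighted averages. For two replicas that share $y^{\ell-1}$ and are otherwise independent, put
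$$\omega^\ell_e=\sigma_e\sigma'_e,\qquad Q_\ell(e)=\mathbf E\,\omega^\ell_e=\mathbf E\big(\mathbf E[\sigma_e\mid y^{\ell-1}]^2\big).$$
Jensen's inequality gives $1\ge Q_1(e)\ge\dots\ge Q_L(e)\ge0$.

A sequence of allocations has *proportions* $\epsilon_\ell>0$ if $|I_\ell|/\binom N2\to\epsilon_\ell$. Let $d_\ell(i)$ be the number of level-$\ell$ couplings at site $i$. The sequence is *balanced* if $N^{-1}\sum_i|d_\ell(i)/N-\epsilon_\ell|\to0$ for every $\ell$. We call a hierarchy *cold* if all $m_\ell\ge1$, and *hot* if all $m_\ell\le1$.

## 3. General Properties of the Stationary State

### 3.1. Dependence on the Variances

Let $\psi(h)$ and $\varphi_\ell(h)$ denote $F$ and $Q_\ell$ for a single spin with field variances $h\in\mathcal C$. The following lemma is proved in Appendix A.

**Lemma 1.**

(a) *For all positive $m_\ell$, we have $\partial F/\partial h_\ell(e)=\frac12w_\ell Q_\ell(e)$.*

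(b) *In a cold hierarchy, $F$ is jointly convex in all the variances. If moreover $m_\ell>1$, its second derivative along $h_\ell\mapsto h_\ell+r\delta$ is at least $c\,\mathrm{Var}(\sum_e\delta_e\omega^\ell_e)$, where $c>0$ depends only on $m_1,\dots,m_L$.*

(c) *If all $m_\ell>1$, the Hessian of $\psi$ is positive definite.*

### 3.2. The Random Benchmark

Since $Q_\ell(ij)=\mathbf E\,\omega_i^\ell\omega_j^\ell$, part (a) gives
$$|p_N(\Pi)-p_N(\Pi')|\le\sum_\ell\frac{|w_\ell|}{4N^2}\max_{\omega\in\{-1,1\}^N}\big|\omega\cdot(\Pi_\ell-\Pi'_\ell)\omega\big|.\tag{2}$$
Put $b_\ell=\sum_{k\ge\ell}\epsilon_kc_k$, which is $\beta\pi_\ell$ in the notation of [1]. Let $p_N^{\rm ran}$ be the pressure when $\Pi_\ell(i,j)=b_\ell$ for all $i\ne j$. By (2), Hoeffding's inequality and a union bound, the random allocation has pressure $p_N^{\rm ran}+O(N^{-1/2})$, except with exponentially small probability.

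## 4. Monotone Hierarchies

### 4.1. Solution of the Cold Hierarchy

Write $(h,q)=\frac12\sum_\ell w_\ell h_\ell q_\ell$, and for site-dependent $q$ put
$$\mathcal H(q)=\frac1{4N^2}\sum_\ell w_\ell\sum_{i,j}\Pi_\ell(i,j)\,q_\ell(i)q_\ell(j).$$
With the abbreviation $\varphi(i)=\varphi(h(i))$, define
$$\mathcal P_N=\sup_{h(1),\dots,h(N)\in\mathcal C}\Big\{\frac1N\sum_i\big[\psi(h(i))-(h(i),\varphi(i))\big]+\mathcal H(\varphi)\Big\}.\tag{3}$$

**Theorem 1.** *In a cold hierarchy, $p_N\ge\mathcal P_N$, and $p_N-\mathcal P_N\to0$ uniformly over all allocations.*

The proof compares two tangent planes. This use of convexity comes from Bayesian inference; see [10] and Appendix B of [7]. Lemma 1 makes it available for nested real powers.

*Proof.* Let $f(r,h)$ be $F/N$ with coupling variances $r\Pi/N$ and field variances $h(i)$. This function is convex, and $p_N=f(1,0)$. At $r=0$ the spins are independent, so $f=N^{-1}\sum_i\psi(h(i))$ and $\partial_rf=\mathcal H(\varphi)$. Evaluating the tangent plane at $(0,h)$ at the point $(1,0)$ gives $p_N\ge\mathcal P_N$.

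For the converse, fix $\eta>0$ and put $\bar c=\max c_\ell$. Each matrix $\Pi_\ell/N$ has at most $\bar c^2/\eta^2$ eigenvalues of modulus greater than $\eta$. The corresponding eigenvectors, normalised to length $\sqrt N$, have entries bounded by $\bar c/\eta$. List their positive and negative parts, for all $\ell$, as $u^\alpha$. At $r=1$, introduce field variances
$$v_k(i)=\sum_\alpha x_{k\alpha}u_i^\alpha,\qquad x_{k\alpha}\in[0,N^{-1/2}],\quad 1\le k\le L.$$
The first derivatives of $f$ in $x$ are bounded by a constant $C_\eta$. Averaging over the cube therefore produces a point at which $\sum\partial^2f/\partial x_{k\alpha}^2\le C_\eta\sqrt N$. We work at this point.

Adding $u^\alpha$ to $h_\ell$ alone corresponds to the direction $\partial_{x_{\ell\alpha}}-\partial_{x_{\ell-1,\alpha}}$, the second term being absent for $\ell=1$. Lemma 1(b) thus gives $\mathrm{Var}(u^\alpha\cdot\omega^\ell)\le C_\eta N^{3/2}$ whenever $w_\ell>0$. Let $q_\ell(i)=Q_\ell(i)$, and let $\Gamma_\ell$ be the covariance matrix of $(\omega_i^\ell)_i$, whose trace is at most $N$. The spectral decomposition of $\Pi_\ell$ yields
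$$\partial_rf-\mathcal H(q)=\frac1{4N^2}\sum_\ell w_\ell\,\mathrm{tr}(\Pi_\ell\Gamma_\ell)\le M_L\eta+C_\eta N^{-1/2}.$$
Now evaluate the tangent plane at this point at $(0,h)$. For every $h$ we obtain
$$p_N\le\frac1N\sum_i\big[\psi(h(i))-(h(i),q(i))\big]+\mathcal H(q)+M_L\eta+C_\eta N^{-1/2}.\tag{4}$$

It remains to replace $q$ by $\varphi$. Let $h(i)$ minimise $\psi(h)-(h,q(i))+\nu|h|^2$ on $\mathcal C$, where $\nu>0$. The sum in (4) is bounded below, so $\nu|h(i)|^2$ stays bounded and $\nu h(i)\to0$ as $\nu\to0$ at fixed $N$. Minimality gives
$$(k,\varphi(i)-q(i))\ge-2\nu\,k\cdot h(i)\quad\text{for all }k\in\mathcal C,$$
with equality for $k=h(i)$. In particular $(h(i),\varphi(i))\le(h(i),q(i))$. Furthermore,
$$\mathcal H(\varphi)-\mathcal H(q)=\frac1N\sum_i(k(i),\varphi(i)-q(i)),\qquad k_\ell(i)=\frac1{2N}\sum_j\Pi_\ell(i,j)\big(\varphi_\ell(j)+q_\ell(j)\big).$$
The vectors $k(i)$ are bounded. They lie in $\mathcal C$ because $\Pi_\ell$, $\varphi_\ell$ and $q_\ell$ are non-negative and non-increasing in $\ell$. Hence $\liminf_{\nu\to0}[\mathcal H(\varphi)-\mathcal H(q)]\ge0$, and (4) gives $p_N\le\mathcal P_N+M_L\eta+C_\eta N^{-1/2}$. ∎

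### 4.2. Comparison of Allocations

**Theorem 2.** *In a cold or hot hierarchy, $p_N^{\rm ran}$ has a limit $P$. For any sequence of allocations with the same proportions, the following hold.*

(a) *If the sequence is balanced, then $p_N\to P$.*

(b) *In a cold hierarchy, $\liminf p_N\ge P$, and*
$$P=\max_{1\ge q_1\ge\dots\ge q_L\ge0}\Big\{\psi(b_1q_1,\dots,b_Lq_L)-\frac14\sum_\ell w_\ell b_\ell q_\ell^2\Big\}.\tag{5}$$
*If all $m_\ell>1$ and some maximiser has $q_L>0$ (the phase $SG_L$), then $p_N\to P$ only for balanced sequences.*

(c) *In a hot hierarchy, $\limsup p_N\le P$.*

The expression in braces is the replica-symmetric functional of [1].

*Proof for cold hierarchies.* Call that expression $\mathcal R(q)$, define $P$ by (5), and put
$$\mathcal S(h)=\psi(h)-(h,\varphi(h))+\frac14\sum_\ell w_\ell b_\ell\varphi_\ell(h)^2.$$
With componentwise products, convexity of $\psi$ gives $\mathcal S(h)\le\mathcal R(b\varphi(h))$. Completing the square gives
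$$\mathcal S(bq)=\mathcal R(q)+\frac14\sum_\ell w_\ell b_\ell\big(\varphi_\ell(bq)-q_\ell\big)^2.\tag{6}$$
Hence $\sup\mathcal S=P$.

Let $D_\ell(i)=N^{-1}\sum_jΠ_\ell(i,j)-b_\ell$. Its site average tends to zero, so constant fields in (3) give $\liminf p_N\ge P$. On the other hand, $2\varphi_\ell(i)\varphi_\ell(j)\le\varphi_\ell(i)^2+\varphi_\ell(j)^2$ gives $\mathcal P_N\le P+CN^{-1}\sum_i|D(i)|$. Since $D_\ell(i)-D_{\ell+1}(i)=c_\ell(d_\ell(i)/N-\epsilon_\ell)$, with $D_{L+1}=0$, the error tends to zero exactly for balanced sequences. Random allocations are almost surely balanced, so $p_N^{\rm ran}\to P$.

For the last assertion of (b), let $q$ be the given maximiser. Then $h=bq$ is interior to $\mathcal C$, and $\varphi(h)=q$ by (6). Insert $h(i)=h+r\,qD(i)$ in (3). At $r=0$ the value is $P+o(1)$, and the derivative in $r$ is $N^{-1}\sum_i\psi''(h)[qD(i)]$, where $\psi''(h)[\cdot]$ is the Hessian form. By Lemma 1(c) and Taylor's formula,
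$$p_N\ge P+(cr-Cr^2)\,N^{-1}\sum_i|D(i)|^2-o(1)$$
for small $r>0$, with $c>0$. This proves the assertion.

*Proof for hot hierarchies.* A level with $m_\ell=1$ merges with the preceding one, so assume all $m_\ell<1$. Suppose that the $\Pi_\ell$ are constant on the blocks of a partition into $K$ asymptotically equal classes. Proposition 4 of [7] then states, in our normalisation, that
$$\lim p_N=\inf_{q^1,\dots,q^K}\Big\{\frac1K\sum_s\Lambda(q^s)-\frac1{4K^2}\sum_{\ell,s,s'}\Pi_\ell(s,s')\int_{M_\ell}^{M_{\ell-1}}q^s(x)q^{s'}(x)\,dx\Big\}.\tag{7}$$
Here the $q^s:[0,1]\to[0,1]$ are non-decreasing, and $\Lambda$ is a one-spin functional that does not depend on $\Pi$ or $K$. The case $K=1$ gives $P$.

Taking all $q^s$ equal bounds (7) above by the one-class value at the mean of $\Pi$. The inequality $2q^sq^{s'}\le(q^s)^2+(q^{s'})^2$ bounds it below by $P$ minus a constant times the mean distance of the row averages from $b$.

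For general allocations, the weak regularity lemma [11] provides equitable partitions into boundedly many classes, such that block averaging changes the pressure by at most any prescribed $\eta$, by (2). Block averaging preserves the mean of $\Pi$ and does not increase the mean distance of the row averages from $b$. Pass to subsequences along which the block values converge, and let $\eta\to0$. This proves (a) and (c). ∎

## 5. A Non-Monotone Two-Level Hierarchy

From now on $T_1>T>2T_2$. We abbreviate
$$m=M_1<1,\qquad M=M_2>2,\qquad\kappa=\frac{1-m}{M-1}.$$

### 5.1. A Single Module

A module consists of $n$ spins joined by slow couplings of variance $b/n$. Put
$$H(\sigma)=\frac1{\sqrt n}\sum_{i<j}g_{ij}\sigma_i\sigma_j,\qquad Z=2^{-n}\sum_\sigma e^{\sqrt bH(\sigma)-b(n-1)/4},\qquad P_n(b)=\frac{\log\mathbb EZ^M}{Mn},$$
with standard Gaussian $g_{ij}$. Let $R=\sigma\cdot\sigma'/n$ be the overlap of two replicas. The case $L=1$ of (5), which is due to Talagrand [4], gives
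$$P_n(b)\to P(b)=\max_{h\ge0}\Big\{\psi(h)-\frac{(M-1)h^2}{4b}\Big\},\qquad\psi(h)=\frac1M\log\mathbb E\cosh^M(\sqrt hz)-\frac h2.$$
The restriction $h\le b$ has been dropped because $\psi'\le(M-1)/2$.

The ratio $4\psi(h)/((M-1)h^2)$ equals $1+\frac23(M-2)h+O(h^2)$ near zero, and it vanishes at infinity. Its maximum, which we call $1/b_c$, therefore exceeds 1 and is attained at some $h>0$. Consequently $b_c<1$, the function $P$ vanishes on $[0,b_c]$, and its right derivative at $b_c$ is positive. This is the first-order freezing transition of the module. We define $q_*\in(0,1]$ by
$$P(b_c+x)=\tfrac14(M-1)q_*^2\,x+o(x)\qquad(x\downarrow0).\tag{8}$$

We will use a result of W.-K. Chen [12]: if $\log Y$ is a convex Lipschitz function of a Gaussian vector, then $\chi(\alpha)=\alpha^{-1}\log\mathbb EY^\alpha$ is convex in $\alpha>0$. When $\mathbb EY=1$ we have $\chi(1)=0$, and hence
$$\chi(m)\ge-(1-m)\chi(2),\qquad\chi(2)\le\frac{\chi(M)}{M-1}.\tag{9}$$

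**Lemma 2.** *Let $B_\lambda=\log\langle e^{\lambda nR^2/2}\rangle$, with $\lambda\ge0$. In the stationary state of a module,*
$$\log\mathbf E\,e^{B_\lambda}\le\frac{2n}{M-1}\big[P_n(b+\lambda)-P_n(b)\big]+\frac\lambda2.\tag{10}$$
*In particular, at $b=b_c$ the probability $\mathbf P(|R|>q_*+\varepsilon)$ is exponentially small in $n$ for every $\varepsilon>0$.*

*Proof.* Let $H'$ be an independent copy of $H$. At fixed $g$, apply (9) to $Y=\langle e^{\sqrt\lambda H'-\lambda(n-1)/4}\rangle$. Here $2\chi(2)=B_\lambda-\lambda/2$, while
$$\mathbf E\,e^{M\chi(M)}=e^{Mn[P_n(b+\lambda)-P_n(b)]}.$$
Jensen's inequality with the exponent $2/(M(M-1))<1$ gives (10). The last statement follows from (8) and Markov's inequality, with $\lambda$ small. ∎

### 5.2. Networks of Modules

Let $G$ be a $d$-regular graph, $d\ge1$, with $K$ vertices and edge set $E$. Divide the neurons into $K$ modules of size $n=N/K$. Couplings inside a module are slow, and couplings between adjacent modules are fast.

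When $G$ is complete, this is a balanced allocation with $L=2$. For other graphs, we put the remaining couplings in an additional fastest level at temperature $T$, which again gives a balanced allocation. That level integrates to a constant, and we omit it from now on, also when drawing replicas.

The slow and fast variances are $b/n$ and $t/(dn)$, where $b=\epsilon_2c_2$ and $t=\epsilon_1c_1$. We consider weak fast couplings near the freezing point:
$$b=b_c+\theta\kappa t.$$
In the proofs it helps to let each module $s$ have its own $\theta_s$, and hence its own variance $b^{(s)}$. For a set $S$ of modules, let $E(S)$ be the set of edges inside $S$, and put
$$\Phi_S(\theta)=\frac1K\sum_{s\in S}\theta_s-\frac{|E(S)|}{|E|},\qquad\Phi(\theta)=\max_S\Phi_S(\theta),\qquad a=\frac{(1-m)q_*^2}4.$$
Thus $-\Phi$ is the ground-state energy of a repulsive lattice gas on $G$, or equivalently of an antiferromagnet in a field.

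**Theorem 3.** *Let $0<m<1$, $M>2$, $\Theta<\infty$ and $\delta>0$. There is $t_0>0$, depending only on these four numbers, such that for $0<t<t_0$, every regular graph $G$ as above and all $|\theta_s|\le\Theta$,*
$$\limsup_{N\to\infty}\big|p_N-at\,\Phi(\theta)\big|\le\delta t.\tag{11}$$
*If all $\theta_s=\theta$, the random allocation with the same proportions satisfies*
$$\limsup p_N^{\rm ran}\le at(\theta-1)_++\delta t,\qquad\text{and}\qquad p_N^{\rm ran}\to0\ \text{ if }\theta\le1.\tag{12}$$

Taking for $S$ a single vertex or its complement shows that $\Phi(\theta)>(\theta-1)_+$ for $0<\theta<2$. For such $\theta$, any fixed $G$ and small $t$, the modular network therefore has strictly lower free energy than the random one. At $\theta=1$, the identity $d|S|=2|E(S)|+\mathrm{cut}(S)$ gives
$$\Phi(1)=\frac{\mathrm{maxcut}(G)}{2|E|},\qquad\text{whereas}\qquad p_N^{\rm ran}\to0.$$

*Proof of (12).* Let $\bar Q_\ell=N^{-2}\sum_{i\ne j}Q_\ell(ij)$. By Lemma 1(a) and $\bar Q_2\le\bar Q_1$,
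$$4\,\partial_tp_N^{\rm ran}=-(1-m)\bar Q_1,\qquad4\,\partial_bp_N^{\rm ran}=-(1-m)\bar Q_1+(M-m)\bar Q_2\le(M-1)\bar Q_1.$$
Hence $(\partial_t+\kappa\partial_b)p_N^{\rm ran}\le0$, so that $p_N^{\rm ran}\le P_N(b-\kappa t)$. Together with (8), this gives the upper bounds.

By Jensen's inequality, $p_N^{\rm ran}$ is at least the quenched pressure at variance $b+t$. For small $t$ we have $b+t<1$, and the quenched pressure then tends to zero [13]. ∎

We prove (11) in the next two subsections. Subscripts $s$ refer to the modules.

### 5.3. The Lower Bound

Fix a maximiser $S$, which we may choose so that $\theta_s>0$ on $S$. At fixed slow couplings, let $Y$ be the factor by which the fast couplings multiply $\prod_sZ_s$, normalised to have mean one. Then
$$\chi(2)=\frac12\log\Big\langle\exp\Big(\frac{tn}d\sum_{ss'\in E}R_sR_{s'}\Big)\Big\rangle,$$
where the average refers to uncoupled modules.

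On edges with $s\in S$ and $s'\notin S$, use $2R_sR_{s'}\le\sqrt t\,R_s^2+R_{s'}^2/\sqrt t$. On the other edges, use $2R_sR_{s'}\le R_s^2+R_{s'}^2$. The average then factorises, and $2\chi(2)\le\sum_sB_{\lambda_s}$ with
$$\lambda_s=t\big(d_S(s)/d+\sqrt t\big)\quad(s\in S),\qquad\lambda_s=\sqrt t\quad(s\notin S).$$
Here $d_S(s)$ is the number of neighbours of $s$ in $S$. The first inequality in (9) now gives
$$Np_N\ge\sum_s\frac1M\log\mathbb E\big[Z_s^M\,e^{-M(1-m)B_{\lambda_s}/2}\big].\tag{13}$$

For $s\notin S$, apply Jensen's inequality under $\mathbb E$. The term in (13) is at least $\mathbb E\log Z_s-\frac12(1-m)\mathbb EB_{\lambda_s}$. For small $t$ we have $b^{(s)}+\lambda_s<1$. Then $\mathbb E\log Z_s=o(n)$ by [13], and
$$\mathbb EB_{\lambda_s}+2\,\mathbb E\log Z_s\le\log\mathbb E\big[Z_s^2e^{B_{\lambda_s}}\big]\le-\tfrac12\log\big(1-b^{(s)}-\lambda_s\big).$$
The term is therefore at least $-o(n)$.

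For $s\in S$, apply Jensen's inequality under the stationary law of the module, and then (10). The term is at least
$$nP_n(b^{(s)})-\kappa n\big[P_n(b^{(s)}+\lambda_s)-P_n(b^{(s)})\big]-O(1).$$
After division by $n$, this converges by (8) to $at[\theta_s-d_S(s)/d]+o(t)$, with an error that does not depend on $G$. Since $\sum_{s\in S}d_S(s)/(dK)=|E(S)|/|E|$, the lower bound in (11) follows.

### 5.4. The Upper Bound

We need to confine the overlaps to $[0,q_*]$, up to a small error. For the lower end we use Talagrand's positivity principle, in the uniform form proved in [14, Theorem 1]. Given $\varepsilon>0$, it provides a constant $V$, independent of $n$, and a random function $\gamma$ on $\{-1,1\}^n$ with two properties:

* $\gamma$ is a mixture of centred Gaussian processes of variance at most $V^2$.
* If any fixed probability measure is reweighted by $e^\gamma$, then two samples have $R\le-\varepsilon$ with probability at most $\varepsilon$, on average over $\gamma$.

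Add an independent copy of $\gamma$ to the Boltzmann exponent of each module. Let $\hat Z$ be the resulting partition function, with uniform probability on the spins and with half the total coupling variance subtracted from the exponent. Define
$$X(g)=\mathbb E_\gamma\,\frac1m\log\mathbb E_{\rm fast}\hat Z^m,\qquad\tilde p_N=\frac1{MN}\log\mathbb E\,e^{MX(g)}.$$
Jensen's inequality gives $0\le\tilde p_N-p_N\le KV^2/(2N)$. In the corresponding state, $g$ is weighted by $e^{MX}$, the function $\gamma$ is independent of $g$, and the fast couplings are weighted by $\hat Z^m$. Two replicas share all three.

**Negative overlaps.** Fix $g$. Attach independent copies of the fast couplings to the weights $(\nu_\alpha)$ of a Poisson–Dirichlet distribution with parameter $m$. Sample two pairs $(\sigma,\alpha)$ and $(\sigma',\alpha')$ from the joint Boltzmann measure. By the standard identity [16, Section 13.1], at fixed $\gamma$,
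$$\mathbb E\big\langle\mathbf 1\{\alpha=\alpha'\}f(\sigma,\sigma')\big\rangle=(1-m)\,\frac{\mathbb E_{\rm fast}\hat Z^m\langle f\rangle}{\mathbb E_{\rm fast}\hat Z^m}.$$
Apply the positivity principle to the marginal of module $s$, conditionally on everything except its own copy of $\gamma$. This gives $\mathbf P(R_s\le-\varepsilon)\le\varepsilon/(1-m)$.

**Large overlaps.** Let $\mathbf P_0$ be the law of $(g,\sigma,\sigma')$ for uncoupled modules at $b_c$. The following estimate is proved in Appendix B.

**Lemma 3.** *Let $t$ be small. Suppose that the fast variance parameter is at most $t$, and that $|b^{(s)}-b_c|\le\Theta\kappa t$ for all $s$. With or without $\gamma$, every event $\mathcal B$ concerning $(g,\sigma,\sigma')$ satisfies*
$$\mathbf P(\mathcal B)\le e^{C\sqrt tN+o(N)}\,\mathbf P_0(\mathcal B)^{1/2},$$
*where $C$ depends only on $m$, $M$ and $\Theta$.*

Let $\mathcal B$ be the event that at least $\varepsilon K$ modules have $|R_s|>q_*+\varepsilon$. Lemma 2 gives $\mathbf P_0(\mathcal B)\le2^Ke^{-c(\varepsilon)N}$ for large $N$, with $c(\varepsilon)>0$ independent of $G$. Hence $\mathbf P(\mathcal B)\to0$ if $t<t_0(\varepsilon)$. Combining the two estimates, we have
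$$\frac1K\sum_s\mathbf E\,\mathrm{dist}(R_s,[0,q_*])\le C\varepsilon+o(1),\tag{14}$$
uniformly over the parameters allowed in Lemma 3.

**Interpolation.** By Gaussian integration by parts, the derivative of $N\tilde p_N$ in the variance of a fast coupling $e$ is $-\frac12(1-m)\mathbf E\langle\sigma_e\rangle^2$. For a slow coupling it is
$$\frac12\mathbf E\Big[-(1-m)\langle\sigma_e\rangle^2-m\,\mathbf E[\sigma_e\mid g,\gamma]^2+M\,\mathbf E[\sigma_e\mid g]^2\Big]\le\frac{M-1}2\,\mathbf E\langle\sigma_e\rangle^2,$$
where we have used Jensen's inequality twice.

Let the fast parameter $t'$ run from $0$ to $t$. If $\theta_s\ge0$, put $b^{(s)}=b_c+\theta_s\kappa t'$. If $\theta_s<0$, keep $b^{(s)}$ at its final value. At $t'=0$ the modules are uncoupled and all $b^{(s)}\le b_c$, so $\tilde p_N\to0$ there. Summing over the couplings gives
$$\frac{d\tilde p_N}{dt'}\le\frac{1-m}4\,\mathbf E\Big[\frac1K\sum_s(\theta_s)_+R_s^2-\frac1{|E|}\sum_{ss'\in E}R_sR_{s'}\Big].$$
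The bracket is convex in each $R_s$ separately. Its maximum on $[0,q_*]^K$ is therefore attained at a vertex, and equals $q_*^2\Phi(\theta_+)=q_*^2\Phi(\theta)$. On $[-1,1]^K$ it is $(2\Theta+2)$-Lipschitz for the norm $K^{-1}\sum_s|R_s|$. By (14), the derivative is at most $a\Phi(\theta)+C\varepsilon+o(1)$. Integrating and choosing $\varepsilon$ small completes the proof of Theorem 3. ∎

### 5.5. The Phase Diagram for $M=3$

We now return to identical modules, without $\gamma$.

**Theorem 4.** *Let $M=3$ and $0<m<1$. Then $b_c=\frac34\log3$ and $q_*=\frac23$.*

(a) *Fix $G$, $\theta$ and $\delta>0$, and let $t>0$ be sufficiently small. Except with probability exponentially small in $N$, there is a maximiser $S$ of $\Phi_S(\theta)$, determined by the slow couplings, such that*
$$\big||R_s|-\tfrac23\big|\le\delta\ \text{ for }s\in S,\qquad|R_s|\le\delta\ \text{ for }s\notin S.$$

(b) *Let $G$ be the complete graph on $K\ge2$ vertices. Fix $\delta>0$, and let $t>0$ be sufficiently small. Then every subsequential limit of $\theta\mapsto p_N$ has a point of non-differentiability within $\delta$ of each of the values $2k/(K-1)$, $k=0,\dots,K-1$.*

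For the complete graph and $1\le k\le K-1$, exactly $k$ modules are frozen when $2(k-1)<(K-1)\theta<2k$. All $\binom Kk$ choices are equally likely, so the symmetry between modules is spontaneously broken. For any $G$, at $\theta=1$ the frozen modules form one side of a maximum cut.

*Proof.* Consider one module and three replicas. Integrating out $g$ leaves a weight proportional to
$$\exp\big(\tfrac12bn(R_{12}^2+R_{13}^2+R_{23}^2)\big).$$
Let $x$ be the vector of frequencies of the four values of $(\sigma_i^1\sigma_i^2,\sigma_i^1\sigma_i^3)$. The sum of the squared overlaps equals $4|x|^2-1$. We thus have the four-state Curie–Weiss–Potts model at inverse temperature $4b$.

That model has its transition at $4b=3\log3$. There the maximisers of its variational problem are the uniform vector and the permutations of $(\frac34,\frac1{12},\frac1{12},\frac1{12})$; see [15]. The moduli of the three overlaps are then all $0$ or all $\frac23$. This identifies $b_c$ and $q_*$. Other values have exponentially small probability.

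Given the replicas, $H(\sigma^1)/n$ is Gaussian with mean $\frac12\sqrt{b_c}(1+R_{12}^2+R_{13}^2)+O(1/n)$ and variance $O(1/n)$. The choice between $0$ and $\frac23$ can therefore be read from the energy of any one replica. Replicas are independent given $g$ and agree on this choice, so it is a function of $g$ up to exponentially small probability.

It follows that, for any $\eta>0$, there is a set $S=S(g)$ such that
$$\big||R_s|-q_*\mathbf 1_S(s)\big|\le\eta,\qquad\Big|\frac{H_s(\sigma)}n-\frac{\sqrt{b_c}}2\big(1+2q_*^2\mathbf 1_S(s)\big)\Big|\le\eta\quad\text{for all }s,\tag{15}$$
except with exponentially small $\mathbf P_0$-probability. By Lemma 3, the same holds under $\mathbf P$ for small $t$.

Next, change $\theta$ to a bounded, possibly module-dependent $\theta'$, keeping $g$ fixed. Let $\Delta$ be the resulting change in the normalised Boltzmann exponent. On the event (15),
$$\Delta=Nat\Big[\Phi_S(\theta')-\Phi_S(\theta)+O\big((\eta+t)\max_s|\theta'_s-\theta|\big)\Big]+O(1).\tag{16}$$
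Put $\Delta_0=\log\langle e^\Delta\rangle$ and $\Delta_1=m^{-1}\log\mathbf E[e^{m\Delta_0}\mid g]$. Then $M^{-1}\log\mathbf E\,e^{M\Delta_1}=N[p_N(\theta')-p_N(\theta)]$. Applying Markov's inequality at each of these three steps gives, for $r>0$,
$$\mathbf P\big(\Delta\ge N[p_N(\theta')-p_N(\theta)]+r\big)\le3e^{-mr/3}.\tag{17}$$

To prove (a), let $S$ be a set that is not a maximiser. Choose $\theta'=2\cdot\mathbf 1_S$. Then $S$ maximises $\Phi_S(\theta')$, since adding a vertex costs at most $d/|E|=2/K$. By (16) and Theorem 3, on the event (15) with this $S$,
$$\Delta-N[p_N(\theta')-p_N(\theta)]\ge\tfrac12Nat\,[\Phi(\theta)-\Phi_S(\theta)],$$
provided $\eta$ and $t$ are small and $N$ is large. By (17), this event has exponentially small probability.

To prove (b), let $p$ be a subsequential limit, and suppose that it is differentiable at $\theta$. Apply (16) and (17) with all $\theta'_s=\theta\pm\rho$, let $N\to\infty$, and then let $\rho\to0$. This shows that $p'(\theta)/(at)$ lies within $O(\eta+t)$ of $\{0,1/K,\dots,1\}$.

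We may assume $\delta<1/(K-1)$. By Theorem 3, the mean slopes of $p/(at)$ on the intervals of length $\delta$ to the left and right of $2k/(K-1)$ are close to $k/K$ and $(k+1)/K$. If $p$ were differentiable throughout both intervals, Darboux's theorem would produce the slope $(k+\frac12)/K$, which we have excluded. ∎

## 6. Discussion

For monotone temperatures, the random allocation of [1] represents every balanced architecture, and it is extremal among all architectures with given proportions. Without monotonicity it can miss entire phases. The mechanism is visible in Lemma 1(a). A fast hot coupling has $w_1<0$, so it raises the free energy when both of its ends are frozen. The cold couplings make each module bistable, and the hot ones make frozen modules inhibit one another, although every coupling obeys a Hebbian rule.

The effect is not confined to $L=2$. Suppose the signs of the numbers $m_\ell-1$ are prescribed, with $m_j<1<m_k$ for some $j<k$. Choose their magnitudes so that $M_j<1$ and $M_k>2$, and give the other levels a small random share of the couplings. By (2), the strict inequality following Theorem 3 persists.

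The remaining sign patterns are those in which the temperatures first fall and then rise. We do not know whether balanced allocations are equivalent there. For modular networks we have not proved that the pressure converges at fixed $t$, which is why Theorems 3 and 4(b) concern its limit points. We expect Theorem 4 to hold for all $M>2$, with $q_*$ in place of $\frac23$. The missing ingredient is the analogue of the single-module dichotomy (15).

## Appendix A. Derivatives of the Nested Free Energy

Here we prove Lemma 1. All derivatives of $U_0$ of positive order are bounded, and the recursion (1) preserves this property. We may therefore differentiate under the integrals, including at zero variance.

Regard $U_\ell$ as a function of $(y,v_0,\dots,v_\ell)$. Fix $\ell$, and in this appendix write $U=U_{\ell-1}$, $m=m_\ell$ and $U_e=\partial U/\partial y_e$. Let $\mathbf E_\ell$ and $\mathrm{Var}_\ell$ refer to the step from $y^\ell$ to $y^{\ell-1}$.

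Take a direction $\xi=(\xi',\delta)$, where $\delta$ is the component along $v_\ell$. Under the Gaussian average, differentiation along $\xi$ acts as
$$\mathcal D=\partial_{\xi'}+\tfrac12\sum_e\delta_e\partial_e^2.$$
The function $e^U$ solves the heat equation in each pair $(v_{\ell-1}(e),y_e)$. For $\ell=1$ this holds because $\sigma_e^2=1$. Let $\eta$ be the direction obtained from $\xi'$ by adding $\delta$ to its $v_{\ell-1}$ component. Then
$$\partial_\eta U=\mathcal DU+\tfrac12\sum_e\delta_eU_e^2.\tag{A.1}$$
It follows that $\mathcal De^{mU}=We^{mU}$, where
$$W=m\,\partial_\eta U+\tfrac12m(m-1)\sum_e\delta_eU_e^2.$$

Let $\zeta$ be the vector in the $y$ variables with components $\delta_eU_e$. Then
$$\mathcal D(We^{mU})=(W^2+\mathcal DW+m\,\partial_\zeta W)\,e^{mU}.$$
Differentiating (A.1) shows that $\mathcal D+\partial_\zeta$ acts as $\partial_\eta$ on every first derivative of $U$. Writing $U''$ for the full Hessian, we obtain
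$$(\mathcal D+\partial_\zeta)W=mU''(\eta,\eta)+m(m-1)U''(\eta,\zeta)+\tfrac12m(m-1)\sum_{e,f}\delta_e\delta_fU_{ef}^2,$$
$$\partial_\zeta W=mU''(\eta,\zeta)+m(m-1)U''(\zeta,\zeta).$$
Add $m-1$ times the second line to the first, and put $\hat\eta=\eta+(m-1)\zeta$. The result is
$$\partial_\xi U_\ell=\mathbf E_\ell W,\tag{A.2}$$
$$\partial_\xi^2U_\ell=\mathrm{Var}_\ell W+m\,\mathbf E_\ell U''(\hat\eta,\hat\eta)+\frac{m(m-1)}2\,\mathbf E_\ell\sum_{e,f}\delta_e\delta_fU_{ef}^2.\tag{A.3}$$

**Part (a).** For directions in $y$, (A.2) gives $U_e=M_{\ell-1}\bar\sigma_e$, where $\bar\sigma_e=\mathbf E[\sigma_e\mid y^{\ell-1}]$. Changing $h_\ell$ alone by $\delta$ changes $v_\ell$ by $\delta$ and $v_{\ell-1}$ by $-\delta$. In this case $\eta=0$ and
$$W=\tfrac12M_\ell w_\ell\sum_e\delta_e\bar\sigma_e^2.$$
Each slower level $k$ averages this derivative and multiplies it by $m_k$. Division by $M_L$ gives (a).

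**Part (b).** The function $U_0$ is convex. If $U$ is convex and $m\ge1$, all three terms in (A.3) are non-negative, the last by Schur's product theorem. Convexity follows by induction.

For directions in $y$, (A.3) and the law of total covariance give inductively $(U_{ef})\succeq\Sigma$, where $\Sigma$ is the covariance matrix of $(\sigma_e)$ given $y^{\ell-1}$. Conditionally on $y^{\ell-1}$, the variable $\sum_e\delta_e\omega_e^\ell$ has mean $\sum_e\delta_e\bar\sigma_e^2$ and variance
$$2\sum_{e,f}\delta_e\bar\sigma_e\,\Sigma_{ef}\,\delta_f\bar\sigma_f+\sum_{e,f}\delta_e\delta_f\Sigma_{ef}^2.$$
When $\eta=0$ and $m>1$, the three terms in (A.3) dominate positive multiples of the variance of this mean and of the averages of these two sums. Hence $\partial_\xi^2U_\ell\ge c\,\mathrm{Var}(\delta\cdot\omega^\ell\mid y^\ell)$.

At a slower level $k$, (A.3) reads
$$\partial^2U_k=m_k^2\,\mathrm{Var}_k(\partial U_{k-1})+m_k\,\mathbf E_k\,\partial^2U_{k-1}.$$
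Here $\partial U_{k-1}$ is a positive multiple of $\mathbf E[\delta\cdot\omega^\ell\mid y^{k-1}]$. The law of total variance therefore carries the bound up to level $L$.

**Part (c).** Given a non-zero direction in $h$, take the largest $\ell$ at which it does not vanish. At that level $\delta\ne0$, and the last term in (A.3) is positive because $U_{ee}\ge\Sigma_{ee}>0$. The slower levels preserve positivity. ∎

## Appendix B. Comparison with Uncoupled Modules

Here we prove Lemma 3. Extend $\mathbf P_0$ by independent unweighted fast couplings and $\gamma$. Additive constants do not affect the states, and we drop them. Let $\Delta(\sigma)$ be the difference between the Boltzmann exponents of the two models, and put $D=\max_\sigma|\Delta(\sigma)|$.

The slow couplings contribute at most $Ct\sum_s\max|H_s|$ to $D$. Under $\mathbf P_0$, the couplings of a module have density at most $e^{M\max|H_s|}$ with respect to the Gaussian law, so $\mathbf E_0e^{\max|H_s|}\le e^{Cn}$. The rest of $\Delta$ is independent of $g$. At each of the $2^N$ configurations it is a mixture of centred Gaussians of variance at most $tN/2+KV^2$. Hence $\mathbf E_0e^{D/\sqrt t}\le e^{CN+o(N)}$. By Jensen's inequality,
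$$\mathbf E_0e^{\lambda D}\le e^{C\lambda\sqrt tN+o(N)}\qquad(0\le\lambda\le t^{-1/2}).\tag{B.1}$$

Put $Y=\langle e^\Delta\rangle_0$ and $A=\mathbb E_\gamma\,m^{-1}\log\mathbb E_{\rm fast}Y^m$. Then
$$\frac{d\mathbf P}{d\mathbf P_0}=\frac{e^{MA}}{\mathbf E_0e^{MA}}\cdot\frac{Y^m}{\mathbb E_{\rm fast}Y^m}\cdot\frac{e^{\Delta(\sigma)+\Delta(\sigma')}}{Y^2}.$$
We have $e^{-D}\le Y\le e^D$. By Jensen's inequality, any fixed positive integer moment of each numerator, and of the reciprocal of each denominator, is at most $\mathbf E_0e^{\lambda D}$ for some fixed $\lambda$. Hölder's inequality and (B.1) then bound the second moment of the density by $e^{C\sqrt tN+o(N)}$. The lemma follows from the Cauchy–Schwarz inequality. ∎
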